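# Optimal adaptive sample splitting for randomization tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sample splitting reveals treatment assignments one after another, uses them to estimate the conditional average treatment effect (CATE), and lets the estimate decide which assignments stay hidden for a randomization test. We determine how much power this can recover when the CATE is high-dimensional and at the edge of detectability. Efficiency is measured by squared noncentrality relative to the best full-sample test. With a CATE-weighted statistic, a split that does not look at assignments has efficiency at most $1/2$. For linear and similar CATE models, we find the exact optimum over all sequential splitting rules. It is the value of a Brownian stopping problem, lies between $0.867$ and $0.906$, and is approached by repeatedly revealing the units with the smallest absolute estimated effect. If the held-out test is unrestricted, there is a sharp threshold: half of the sample, weighted by squared residuals, can be revealed at no asymptotic cost in power, and no larger share can. For a CATE that varies freely over many strata, the optimal efficiency is $(3-\sqrt3)/2$. For general kernels, two rounds of adaptation already beat every split that does not look at assignments.

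## 1 Introduction

### 1.1 The cost of sample splitting in randomized trials

A randomization test for heterogeneous effects is more powerful when it knows where the effects lie. Sample splitting learns this from a nuisance fold and tests on an inference fold. The model need not be refitted for each randomization, and the test is valid conditionally on everything the analyst has seen. The cost is that neither task uses the whole sample. In high-dimensional problems, a random split needs $\sqrt2$ times as many units as the best full-sample test (Kim and Ramdas, 2024).

Zhang and Gao (2025) observed that units differ in their value for the two tasks. Their procedure, AdaSplit, grows the nuisance fold sequentially and reserves units whose assignments the current model predicts confidently. They prove that its subgroup $p$-values are valid and independent, and they report large gains in simulations.

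Their analysis of the optimal inference fold treats the CATE as known. It therefore leaves the central allocation problem open: when the CATE must be learned from the revealed assignments, which rule is best, and how much of the cost of splitting does it remove?

### 1.2 Our contributions

We solve this problem asymptotically in the Gaussian outcome model of Zhang and Gao, for effects spread over many weak directions. The optimal efficiencies are listed below. A *blind* split may use all covariates and outcomes but no assignments. A *linear* test uses a weighted sum of held-out assignments. The revealed share is denoted by $\rho$.

| CATE model | Test | Best blind split | Best adaptive split |
|---|---|---|---|
| Linear or similar | Linear | $1/2$ | $\kappa^*\in[0.867,0.906]$ |
| Same, $\rho\le1/2$ | Linear | $2\rho-2\rho^2$ | $2\rho-\rho^2$ |
| Same, $\rho\le1/2$ | Unrestricted | $1-\rho^2$ | $1$ |
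| Many strata | Linear | $1/2$ | $(3-\sqrt3)/2$ |
| General kernel | Linear | $1/2$ | at least $0.56$ |

In the first row, the extra sample size needed to match the full-sample test falls from 41% to between 5% and 7.5%. The upper bounds hold for every learner and every sequential way of choosing units and stopping.

### 1.3 Related work

**Choosing a split.** The choice of split ratio goes back to Cox (1975). Gui et al. (2026) choose a pilot size by optimal stopping, and Guo, Lin and Liu (2026) choose a stopping time for each feature. These methods decide how much to reveal, as does our rule for strata. Our main problem is to decide which units to reveal. Sequential unmasking also appears in Lei and Fithian (2018) and in chiseling (Cheng, Spector and Janson, 2025), which reveals the lowest predicted effects first. To our knowledge, the optimal power over such unit selection rules was not previously known.

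**Avoiding a holdout.** One can instead refit under every randomization (Guo, Lee and Toulis, 2025), bet on assignments as they are revealed (Duan, Ramdas and Wasserman, 2022), or learn unsigned effects from panel outcomes (Zheng and Zhang, 2026). We study tests that must remain valid given all the assignments used in training.

**Tools.** Our selection rule is a form of uncertainty sampling (Lewis and Gale, 1994). Its limit is a distribution-constrained stopping problem, a class whose barrier solutions are studied by Beiglböck et al. (2018). Our comparison of score distributions adapts the barrier method for particle systems with selection (Carinci et al., 2016). The new steps are the reduction of arbitrary splitting rules to this problem and the analysis of its value.

### 1.4 Notation & Assumptions

Unit $i\in[n]$ has covariates $X_i$, assignment $Z_i\in\{0,1\}$ and outcome $Y_i=Y_i(Z_i)$. Put $D_i=2Z_i-1$. The subgroups $\mathcal S_k=\{i:X_i\in\mathcal X_k\}$, $k\in[K]$, partition the units, with $K$ fixed and $\mathbb P(X_1\in\mathcal X_k)\to\pi_k>0$.

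**Assumption 1.** The $X_i$ are i.i.d., the $Z_i$ are i.i.d. Bernoulli$(1/2)$, and
$$Y_i=\mu(X_i)+(Z_i-\tfrac12)\tau(X_i)+\epsilon_i,\qquad \epsilon_i\overset{\text{i.i.d.}}\sim\mathcal N(0,\nu^2),$$
with $X,Z,\epsilon,\tau$ independent. Under $\mathbb P_0$, $\tau=0$. Under $\mathbb P_1$, $\tau/(2\nu)$ is a centered Gaussian process with covariance $\sqrt2\lambda\,g(x,x')/n$, where $\lambda>0$ is fixed.

The covariate law and the kernel $g$ may depend on $n$. Power means rejection probability under $\mathbb P_1$. For a symmetric kernel $h$, write $h_{ij}=h(X_i,X_j)$ and
$$\mathcal H(h)=\mathbb E[h_{12}h_{23}h_{34}h_{41}]+n^{-1}\mathbb E h_{12}^4 .$$
Both terms are nonnegative.

**Assumption 2.** $\mathbb Eg_{12}^2=1$, $\mathbb Eg_{11}^2=o(n)$ and $\mathcal H(g)\to0$.

**Assumption 3.** $\mathcal H(g^2-1)\to0$.

The condition $\mathcal H(g)\to0$ is that of Hall (1984) for normality of degenerate U-statistics. Assumption 3 says that any large set of units is about equally informative about almost every other unit. Section 4 drops it.

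**Example 1 (linear CATE).** Let $X_i\sim\mathcal N(0,\Sigma)$ and $\tau(x)=x^\top\beta$ with $\beta$ isotropic Gaussian, so that $g(x,x')=x^\top x'/\sqrt{\operatorname{tr}\Sigma^2}$. Assumptions 2 and 3 hold if $\operatorname{tr}\Sigma^4/(\operatorname{tr}\Sigma^2)^2\to0$ and $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2=o(n)$; see Appendix A.9. For $\Sigma=I_d$, this means $d\to\infty$ and $d=o(n)$.

Define the residual $R_i=\{Y_i-\mu(X_i)\}/\nu$, the *mass* $m_i=R_i^2/n$, and $m(E)=\sum_{i\in E}m_i$. We take $\mu$ as known until Remark 1. Our procedures do not depend on $\nu$ or $\lambda$. The $\mathcal N(0,t)$ density is $\phi_t$, with $\phi=\phi_1$ and $\bar\Phi=1-\Phi$.

## 2 Randomization tests after adaptive splitting

### 2.1 Splitting rules

A *splitting rule* sees $X_{[n]}$, $Y_{[n]}$ and independent auxiliary randomness. At each step it uses these and the assignments revealed so far either to reveal another assignment or to stop. Let $\mathcal F_l$ be its information after $l$ steps, $N$ its stopping step, and $\mathcal F=\mathcal F_N$.

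The revealed units form the nuisance fold $\mathcal I$. Put $\mathcal J=[n]\setminus\mathcal I$ and $\mathcal J_k=\mathcal J\cap\mathcal S_k$. The rule is *blind* if $\mathcal I$ is $\mathcal F_0$-measurable. Its *revealed share* is
$$\hat\rho=m(\mathcal I)/m([n]).$$
We measure the share by mass because the assignment of a unit with zero residual is useless for both tasks.

### 2.2 Subgroup tests and their validity

For $H_{0,k}:Y_i(1)=Y_i(0)$ for all $i\in\mathcal S_k$, take $\mathcal F$-measurable weights $w$ supported on $\mathcal J_k$. With fresh fair signs $\tilde D$, define
$$P_k=\tilde{\mathbb P}\{w^\top\tilde D\ge w^\top D\}.\tag{1}$$

**Proposition 1** (Zhang and Gao, 2025). *For every splitting rule, the $p$-values of true nulls are valid and independent given $\mathcal F$ and the assignments in non-null subgroups. This requires only the Bernoulli design and no outcome model.*

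Their argument applies to any rule. Condition on covariates, potential outcomes, auxiliary randomness and non-null assignments. All outcomes are then fixed. Each possible history of the rule restricts only the revealed assignments, so the others remain independent fair coins.

We call the test that rejects when $P_k\le\alpha$ *linear* if $\|w\|_\infty/\|w\|_2\to0$ in $\mathbb P_0$-probability. Zhang and Gao impose a similar condition on their weights.

In this design, the augmented inverse probability weighting (AIPW) score of unit $j$ equals $2\nu R_jD_j$. Their statistic thus has $w_j=R_j$. Weighting the scores by a CATE estimate gives $w_j=R_j\hat\tau(X_j)$.

## 3 Optimal adaptive sample splitting

### 3.1 Conditional power analysis

Define the *score*
$$s_j=n^{-1/2}\sum_{i\in\mathcal I\setminus\{j\}}g_{ij}R_iD_i .\tag{2}$$
Up to scale, this is a kernel estimate of $\tau(X_j)$. In Example 1 it is proportional to $X_j^\top\sum_{i\in\mathcal I\setminus\{j\}}X_iR_iD_i$.

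Let $A_{ij}=g_{ij}R_iR_j/n$ for $i\ne j$, with $A_{ii}=0$, and let $a_j=\sqrt{2/n}\,R_js_j$ for $j\in\mathcal J$. Put
$$\mathcal E_k=\sum_{j\in\mathcal J_k}a_j^2=2\sum_{j\in\mathcal J_k}m_js_j^2,\qquad \mathcal E=\sum_k\mathcal E_k,\qquad \Psi(e)=\Phi(\lambda\sqrt e-z_{1-\alpha}).$$

**Proposition 2.** *Under Assumptions 1 and 2, $\mathbb P_1$ is contiguous to $\mathbb P_0$, and the most powerful level-$\alpha$ full-sample test has limiting power $\Psi(1)$. For any sequence of splitting rules:*

*(a) A linear test of $H_{0,k}$ has power*
$$\mathbb E_1\Phi\big(\lambda\, w^\top a/\|w\|_2-z_{1-\alpha}\big)+o(1)\ \le\ \mathbb E_1\Psi(\mathcal E_k)+o(1).$$
*If $\mathcal E_k$ is bounded away from zero in probability, the weights $w_j=R_js_j$ give a linear test attaining this bound.*

*(b) The most powerful test $\varphi$ with $\mathbb E_0[\varphi\mid\mathcal F]\le\alpha$ has power $\mathbb E_1\Psi(\mathcal E+\|A_{\mathcal J\mathcal J}\|_F^2)+o(1)$.*

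We call $e$ the *efficiency* of a test with limiting power $\Psi(e)$. For a fixed effect distribution, $\lambda$ is proportional to $n$. Efficiency $e$ therefore costs a factor $e^{-1/2}$ in sample size.

### 3.2 An optimal algorithm

We will show that, under any rule, the scores move like independent Brownian motions whose clock is the revealed mass. Revealing a unit advances the clock but removes that unit from the test. The removed mass always equals the elapsed time, so the removal time of a typical unit is uniform.

Accordingly, let $B$ be a standard Brownian motion. Let $\zeta$ range over all stopping times, with auxiliary randomization allowed, that are uniform on $[0,1]$. Define
$$\kappa(\rho)=2\sup_\zeta\mathbb E[B_\rho^2;\,\zeta>\rho],\qquad \kappa^*=\max_{0\le\rho\le1}\kappa(\rho).\tag{3}$$

> **Algorithm 1.** *Input:* a share $\rho\in(0,1)$ and a number of rounds $L$. Start with $\mathcal I=\emptyset$.
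>
> For $l=1,\dots,L$:
> 1. Compute the scores (2), and sort the unrevealed units by increasing $|s_j|$, breaking ties at random.
> 2. Reveal units in this order until the revealed share reaches $l\rho/L$.
>
> *Output:* the $p$-values (1) with $w_j=R_js_j$, using the final scores.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) Every sequence of splitting rules satisfies*
$$\mathcal E_1+\dots+\mathcal E_K\le\kappa(\hat\rho)+o_{\mathbb P}(1).$$

*(b) Algorithm 1 satisfies $|\mathcal I|/n\to\rho$ and $\mathcal E_k\to\pi_k\kappa_L(\rho)$ in probability, for constants with*
$$0\le\kappa(\rho)-\kappa_L(\rho)\le7/\sqrt L .$$
*Its power in subgroup $k$ tends to $\Psi(\pi_k\kappa_L(\rho))$.*

*In particular, for $K=1$, the supremum of the limiting power over all splitting rules and linear tests is $\Psi(\kappa^*)$.*

Part (a) gives a budget that the subgroups must share, even when the stopping point depends on the data. Algorithm 1 exhausts this budget as $L\to\infty$ and divides it in proportion to subgroup size.

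**Remark 1.** The power statement in (b) remains true with an estimator $\hat\mu$ fitted to $(X_{[n]},Y_{[n]})$, provided $\max_i|\hat\mu(X_i)-\mu(X_i)|\to0$ in $\mathbb P_0$-probability.

**Remark 2.** Take Example 1 with $\Sigma=I_d$, $K=1$ and known $\mu$. Then $\Psi(\kappa^*)$ is also the asymptotic maximin power of linear split tests over the sphere $\|\beta\|^2=4\nu^2\lambda\sqrt{2d}/n$. Both remarks are proved in Appendix A.9.

### 3.3 Half of the sample is free

Optional stopping gives $\mathbb EB_{\rho\wedge\zeta}^2=\rho-\rho^2/2$. Hence
$$\kappa(\rho)=2\rho-\rho^2-\ell(\rho),\qquad \ell(\rho):=2\inf_\zeta\mathbb E[B_\zeta^2;\,\zeta\le\rho].\tag{4}$$
The loss $\ell$ charges each revealed unit its squared score at the moment it is revealed.

**Theorem 2.** *We have $\ell(\rho)=0$ for $\rho\le1/2$, and*
$$\ell(\rho)\ge\frac{8(2\rho-1)^4}{27\rho^2}\quad\text{for }\rho>1/2 .$$
*Moreover, $0.867\le\kappa^*\le0.906$, and $\kappa(0.66)\ge0.867$.*

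**Corollary 1.** *Suppose Assumptions 1–3 hold. Consider rules with $\hat\rho\to\rho\in(0,1)$ in $\mathbb P_0$-probability, followed by arbitrary tests of the global null that are valid given $\mathcal F$. The supremum of their limiting power is $\Psi(1-\ell(\rho))$. This equals the full-sample optimum if and only if $\rho\le1/2$. For blind rules the supremum is $\Psi(1-\rho^2)$.*

The threshold has a simple source. If only units with score zero are removed, the density of the remaining scores at zero at time $t$ is
$$\phi_t(0)-\int_0^t\phi_{t-u}(0)\,du=(1-2t)\phi_t(0).$$
The supply of such units runs out at $t=1/2$.

### 3.4 Consequences for AdaSplit

The certainty score of Zhang and Gao is an increasing function of $|R_j\hat\tau(X_j)|$. We next examine this ranking, with (2) as the estimator, and their unweighted statistic.

**Proposition 3.** *Suppose Assumptions 1–3 hold and $K=1$.*

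*(a) If $\rho<1/2$ and Algorithm 1 sorts by $|R_js_j|$, then $\mathcal E\ge\kappa(\rho)-C_\rho/L-o_{\mathbb P}(1)$ for a constant $C_\rho$.*

*(b) For $w_j=R_j$ and rules with $\hat\rho\to\rho\in(0,1)$, the optimal efficiency is*
$$\frac2{1-\rho}\Big(\sup_\zeta\mathbb E[B_\rho;\,\zeta>\rho]\Big)^2 .$$
*It is approached as $L\to\infty$ by sorting by the signed score $s_j$.*

With the weighted statistic, ranking by certainty is thus optimal below the threshold. With the unweighted statistic, the chiseling order is optimal.

## 4 General kernels

Without Assumption 3, the optimum depends on the kernel, but adaptation always helps. Take $K=1$, put $\omega_j=\sum_{i\ne j}m_ig_{ij}^2$, and consider the following rule.

1. Reveal each unit independently with probability $2/5$, and compute the scores.
2. Keep each remaining unit hidden, independently, with probability $\min\{1,\frac12+\frac56s_j^2/\omega_j\}$, reading $0/0$ as $0$. Reveal the others.

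**Theorem 3.** *Under Assumptions 1 and 2, every blind rule has $\mathcal E\le1/2+o_{\mathbb P}(1)$, and a random even split attains this bound. The two-round rule has $\mathcal E\ge0.56$ with probability tending to one.*

Finally, let $X_i$ be uniform on $d$ strata with independent effects, so that $g(x,x')=\sqrt d\,\mathbf 1\{x=x'\}$. If $d\to\infty$ and $d=o(n)$, Assumption 2 holds, since $\mathcal H(g)=1/d+d/n$.

**Theorem 4.** *In this model, every splitting rule has $\mathcal E\le(3-\sqrt3)/2+o_{\mathbb P}(1)$. The bound is attained by revealing units in each stratum $x$ until the stratum is exhausted or the common score $s$ of its hidden units satisfies $s^2\ge\sqrt3\,d\,m(\{j\in\mathcal J:X_j=x\})$.*

By Proposition 2, both theorems translate directly into statements about power.

## 5 Discussion

**Scope.** Validity holds in finite samples. The power results are asymptotic and concern weak, diffuse effects. They do not cover strong effects, where outcomes alone are informative about assignments and the imputation step of Zhang and Gao matters. We characterize $\kappa^*$ exactly by (3) but have no closed form for it.

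**Least favorable kernels.** The efficiency that adaptive splitting can guarantee over all kernels lies between $0.56$ and $(3-\sqrt3)/2\approx0.634$. We do not know whether strata are the worst case.

**Non-sequential splits.** Validity requires only that the hidden assignments be uniform given what was revealed. The upper bound in Theorem 4 uses nothing more. Whether a non-sequential split can beat $\kappa^*$ under Assumption 3 remains open.

## Appendix A: Technical proofs

Probabilities are under $\mathbb P_0$ unless indicated. We continue each rule past $N$ in index order, so that it orders all $n$ units. The successively revealed signs are then independent fair signs, independent of $\mathcal F_0$. Write $s_j(l)$ for the score after $l$ steps. It is defined for revealed units too, and it is a martingale in $l$.

### A.1 Preliminary estimates

Let $M_{ij}=\sqrt{m_im_j}\,(g_{ij}^2\mathbf 1\{i\ne j\}-1)$.

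**Lemma 1.** *Under Assumptions 1 and 2, in probability,*
$$m(\mathcal S_k)\to\pi_k,\quad\max_im_i\to0,\quad\|A\|_F\to1,\quad\operatorname{tr}A^4\to0,\quad n\sum_{i,j}A_{ij}^4\to0 .$$
*Under Assumption 3, also $\|M\|_{\rm op}\to0$.*

*Proof.* The $R_i$ are i.i.d. standard normal and independent of $X$, which gives the first two limits.

Let $H_{ij}=h_{ij}u_iu_j/n$ for $i\ne j$ and $H_{ii}=0$, where the $u_i$ are i.i.d., independent of $X$, and have all moments. In $\mathbb E\operatorname{tr}H^4$, closed walks on four distinct indices contribute $O(\mathbb E[h_{12}h_{23}h_{34}h_{41}])$. The other $O(n^3)$ walks contribute $O(\mathbb Eh_{12}^4/n)$ by Hölder's inequality. Thus $\mathbb E\operatorname{tr}H^4=O(\mathcal H(h))$.

Terms with disjoint indices are independent, so $\operatorname{Var}\|H\|_F^2=O(\mathbb Eh_{12}^4/n)$. The same bound holds for $n\,\mathbb E\sum H_{ij}^4$. Apply these estimates with $(h,u)=(g,R)$ and $(g^2-1,|R|)$. The diagonal of $M$ has norm $\max_i m_i$. ∎

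There are therefore events determined by $(X,Y)$, of probability tending to one, on which these limits hold at deterministic rates. When analyzing a rule, we condition on $(X,Y)$ in these events.

**Lemma 2.** *Let $W=b^\top D+D^\top CD$, with $C$ symmetric and zero on the diagonal. If $\|b\|_2^2+2\|C\|_F^2\to v$ and $\|b\|_\infty+\|C\|_{\rm op}\to0$, then $W\Rightarrow\mathcal N(0,v)$, and all exponential moments converge.*

*Proof.* Each influence $b_j^2+4\sum_iC_{ij}^2$ is at most $\|b\|_\infty^2+4\|C\|_{\rm op}^2$. A multilinear polynomial with bounded degree and variance and vanishing influences has the same limit law under signs as under standard Gaussians $G_i$ (Mossel et al., 2010, Theorem 2.1).

Diagonalizing $C$ turns the Gaussian version into $\sum_i\{b_i'G_i+\gamma_i(G_i^2-1)\}$ with $\max_i|\gamma_i|\to0$. Its log moment generating function tends to $u^2v/2$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $\mathbb Ee^{uD^\top CD}\le e^{c_1u^2\|C\|_F^2}$ for $|u|\le c_2/\|C\|_{\rm op}$, which supplies uniform integrability. ∎

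### A.2 Proof of Proposition 2

**Likelihood ratio.** Given $(X,D)$, the vector $V=(D_iR_i)_i$ is $\mathcal N(0,I)$ under $\mathbb P_0$ and $\mathcal N(0,I+\Gamma)$ under $\mathbb P_1$, where $\Gamma=\sqrt2\lambda(g_{ij})/n$. With $C=\Gamma(I+\Gamma)^{-1}$,
$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=\tfrac12(V^\top CV-\operatorname{tr}C)+\tfrac12\{\operatorname{tr}C-\log\det(I+\Gamma)\}.$$
Assumption 2 and the proof of Lemma 1 with $u_i=1$ give $\sum_i\Gamma_{ii}^2\to0$, $\|\Gamma\|_{\rm op}\to0$ and $\|\Gamma\|_F^2\to2\lambda^2$ in probability. The second term is therefore $-\|\Gamma\|_F^2/4+o_{\mathbb P}(1)$. Also, $C$ differs from the off-diagonal part of $\Gamma$ by $o_{\mathbb P}(1)$ in Frobenius norm. Hence
$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=\lambda Q-\frac{\lambda^2}2+o_{\mathbb P}(1),\qquad Q=\frac{D^\top AD}{\sqrt2}.$$

Let $\mathbb P_1'$ have density $e^{\lambda Q}/\mathbb E_0[e^{\lambda Q}\mid X,Y]$ with respect to $\mathbb P_0$. By Lemma 2, this density is uniformly integrable and differs from $d\mathbb P_1/d\mathbb P_0$ by $o_{\mathbb P}(1)$. Both densities integrate to one, so $\|\mathbb P_1-\mathbb P_1'\|_{\rm TV}\to0$. Contiguity follows. Since $Q\Rightarrow\mathcal N(0,1)$, the Neyman–Pearson lemma gives the full-sample power $\Psi(1)$.

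**Conditioning on the split.** Under $\mathbb P_1'$ and given $\mathcal F$, the law of $D_{\mathcal J}$ is the uniform law tilted by $e^{\lambda Q'}$, where
$$Q'=a^\top D_{\mathcal J}+D_{\mathcal J}^\top A_{\mathcal J\mathcal J}D_{\mathcal J}/\sqrt2 .$$
Put $p_j=\sum_iA_{ij}^2$, so that $\sum_jp_j^2\le\operatorname{tr}A^4$. Each $a_j=\sqrt2\sum_{i\in\mathcal I}A_{ij}D_i$ is a stopped martingale with quadratic variation at most $2p_j$. Thus $\mathbb E\|a\|_2^2=O(1)$, and Burkholder's inequality gives $\mathbb E\sum_ja_j^4\to0$. In particular $\|a\|_\infty=o_{\mathbb P}(1)$.

Apply Lemma 2 conditionally on $\mathcal F$, along subsequences, to linear combinations of $T=w^\top D/\|w\|_2$ and $Q'$. The pair is asymptotically normal, with variances $1$ and $\mathcal E+\|A_{\mathcal J\mathcal J}\|_F^2$ and covariance $w^\top a/\|w\|_2$.

The randomization critical value of $T$ tends to $z_{1-\alpha}$, and tilting shifts its mean by $\lambda$ times the covariance. Together with the Cauchy–Schwarz inequality, this proves (a). The conditional Neyman–Pearson test rejects for large $Q'$, which proves (b). ∎

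### A.3 Scores diffuse under every rule

Let $\sigma\le\sigma'$ be stopping times, and let $\mathcal B$ be the set of units revealed between them. Let $c_j\neq0$ be functions of $(X,Y)$ with $\sum_jc_j^2\to1$. Put
$$\Delta_j=c_j^{-1}\sum_{i\in\mathcal B}A_{ij}D_i,\qquad q_{jj'}=(c_jc_{j'})^{-1}\sum_{i\in\mathcal B}A_{ij}A_{ij'} .$$

**Lemma 3.** *Suppose $\sum_jc_j^2|q_{jj}-h|\to0$ in probability for a constant $h>0$. For $\mathcal F_\sigma$-measurable functions $f_j$ that are uniformly bounded and uniformly Lipschitz,*
$$\sum_jc_j^2\Big\{f_j(\Delta_j)-\int f_j\phi_h\Big\}\to0\quad\text{in probability}.$$

*Proof.* Let $\mathbf 1_{\mathcal B}$ be the coordinate projection onto $\mathcal B$. Whatever set the rule selects, $0\preceq A\mathbf 1_{\mathcal B}A\preceq A^2$. Hence
$$\sum_{j,j'}c_j^2c_{j'}^2q_{jj'}^2=\|A\mathbf 1_{\mathcal B}A\|_F^2\le\operatorname{tr}A^4\to0 .$$
Also,
$$\sum_jc_j^2\max_i(A_{ij}/c_j)^2\le\Big(n\sum_{i,j}A_{ij}^4\Big)^{1/2}\to0 .$$

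Draw $j,j'$ independently with probabilities proportional to $c^2$. Given $(\mathcal F_\sigma,j,j')$, the pair $(\Delta_j,\Delta_{j'})$ is a sum of predictable vectors times fair signs. By the two displays and the hypothesis, its quadratic variation tends to $hI_2$ and its largest increment tends to zero, in probability.

These are the conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). By Markov's inequality, they also hold conditionally outside a set of conditioning values of vanishing probability. The conditional law of the pair therefore tends to $\mathcal N(0,hI_2)$ in bounded-Lipschitz distance, in probability.

With $\bar f_j=f_j-\int f_j\phi_h$, it follows that $\mathbb E[\bar f_j(\Delta_j)\bar f_{j'}(\Delta_{j'})]\to0$. Up to a factor tending to one, this is the second moment of the sum in the lemma. ∎

Now impose Assumption 3 and take $c_j=R_j/\sqrt n$, so that $\Delta_j=s_j(\sigma')-s_j(\sigma)$. Applying $M$ to the vector $(\sqrt{m_i}\mathbf 1\{i\in\mathcal B\})_i$ gives, simultaneously for all sets $\mathcal B$,
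$$\sum_jm_j\{q_{jj}-m(\mathcal B)\}^2\le\|M\|_{\rm op}^2\,m(\mathcal B)=o(1).\tag{5}$$
Burkholder's inequality then yields, with an absolute constant $C$,
$$\mathbb E\sum_jm_j\max_{\sigma\le l\le\sigma'}|s_j(l)-s_j(\sigma)|^4\le C\,\mathbb E\,m(\mathcal B)^2+o(1).\tag{6}$$

Write $\Pi(E,\sigma)=\sum_{j\in E}m_j\delta_{s_j(\sigma)}$. If $E$ is $\mathcal F_\sigma$-measurable and $m(\mathcal B)\to h>0$, then
$$\sup_{\text{intervals }U}\big|\Pi(E,\sigma')(U)-(\Pi(E,\sigma)*\phi_h)(U)\big|=o_{\mathbb P}(1).\tag{7}$$
Indeed, (5) and Lemma 3 give this comparison for bounded Lipschitz functions. It extends to intervals because the convolution has bounded density. It is uniform by monotonicity and the tightness supplied by (6). Truncation using (6) also extends the comparison to the functions $x$ and $x^2$.

### A.4 Proof of Theorem 1

For a finite measure $\Pi$, let $u_\Pi(x)=\Pi\{y:|y|\ge x\}$ for $x\ge0$. Write $\Pi\preceq_\varepsilon\Pi'$ if $u_\Pi\le u_{\Pi'}+\varepsilon$ everywhere.

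Convolution with $\phi_h$ preserves this relation, because $\mathbb P(|y+B_h|\ge x)$ is a nondecreasing function of $|y|$ with values in $[0,1]$. If $\Pi\preceq_\varepsilon\Pi'$ and $\int x^4d\Pi\le H$, then
$$\int x^2d\Pi-\int x^2d\Pi'\le\int_0^\infty2x\min(\varepsilon,Hx^{-4})\,dx=2\sqrt{H\varepsilon}.\tag{8}$$

Let $\mathcal C_b\Pi$ be the part of $\Pi$ of mass $b$ farthest from zero. Its tail is $\min(u_\Pi,b)$. Fix a mesh $\eta$, put $t_l=l\eta$, and define, for $t_{l+1}\le1$,
$$\Pi_0^*=\delta_0,\qquad\Pi_{l+1}^*=(\mathcal C_{1-t_{l+1}}\Pi_l^*)*\phi_\eta .$$

**Lemma 4.** *Let $\Pi_l$ be nonnegative measures with $\Pi_0=\delta_0$, $\Pi_{l+1}\le\Pi_l*\phi_\eta$ and $\Pi_l(\mathbb R)\le1-t_l$. Then $\Pi_l\preceq_\eta\Pi_l^*$. Moreover,*
$$0\le\kappa(t_l)-2\int x^2d\Pi_l^*\le4\sqrt{3\eta}.\tag{9}$$

*Proof.* If $\Pi_l\preceq_\eta\Pi_l^*$, then
$$u_{\Pi_l}\le\min(u_{\Pi_l^*}+\eta,\,1-t_l)=\min(u_{\Pi_l^*},\,1-t_{l+1})+\eta .$$
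Convolving proves the induction step.

For any $\zeta$ in (3), the measures $\mathbb P(B_{t_l}\in\cdot\,,\zeta>t_l)$ satisfy the hypotheses and have fourth moments at most $3$. So (8) gives the upper bound in (9).

For the lower bound, mark at each time $t_l$ the surviving paths that the cut removes. Stop each marked path at an independent uniform time in $(t_l,t_{l+1}]$. After the last full step, stop the rest uniformly over the remaining part of $[0,1]$. This stopping time is uniform and produces the measures $\Pi_l^*$. ∎

The function $\kappa$ is continuous by (4), since $\mathbb E[B_\zeta^2;\rho<\zeta\le\rho']\le\sqrt{3(\rho'-\rho)}$.

**Part (a).** Take $\eta=1/L$. Let $\sigma_l$ be the first step at which the revealed share reaches $t_l$. Let $E_l$ be the set of units then hidden, and $\hat\Pi_l=\Pi(E_l,\sigma_l)$.

We have $m(E_l)=1-t_l+o(1)$ and $\hat\Pi_{l+1}\le\Pi(E_l,\sigma_{l+1})$. By (7), the induction in Lemma 4 applies with an extra $o_{\mathbb P}(1)$ at each step. Hence $\hat\Pi_l\preceq_{\eta+o_{\mathbb P}(1)}\Pi_l^*$. By (6), (8) and (9),
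$$2\int x^2d\hat\Pi_l\le\kappa(t_l)+O_{\mathbb P}(\eta^{1/2})+o_{\mathbb P}(1)$$
simultaneously for all $l$. Here and below, the $O_{\mathbb P}$ bounds are uniform in $\eta$.

Summing (6) over the $L$ blocks gives the bound $C\eta+o(1)$. By the Cauchy–Schwarz inequality, the scores therefore move by $O_{\mathbb P}(\eta^{1/4})+o_{\mathbb P}(1)$ in $L^2(m)$ within every block simultaneously.

Choose $l$ with $\sigma_l\le N\le\sigma_{l+1}$. Then $\mathcal J\subseteq E_l$ and $|\hat\rho-t_l|\le\eta+o(1)$, so
$$\sqrt{\mathcal E}\le\sqrt{\kappa(t_l)}+O_{\mathbb P}(\eta^{1/4})+o_{\mathbb P}(1).$$
Let $n\to\infty$ and then $\eta\to0$, using uniform continuity of $\kappa$.

**Part (b).** Take $\eta=\rho/L$. We show by induction that $\Pi(E_l\cap\mathcal S_k,\sigma_l)\to\pi_k\Pi_l^*$ weakly in probability. This holds at $l=0$.

In the first round, random tie-breaking removes a fraction $\eta+o_{\mathbb P}(1)$ of each subgroup's mass. For $l\ge1$, $\Pi_l^*$ has a positive density, so the algorithm's common cutoff converges to that of $\mathcal C_{1-t_{l+1}}\Pi_l^*$. In both cases, the retained measure of subgroup $k$ tends to $\pi_k\mathcal C_{1-t_{l+1}}\Pi_l^*$. The retained set is $\mathcal F_{\sigma_l}$-measurable, so (7) completes the step.

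Second moments converge by (6). Thus $\mathcal E_k\to\pi_k\kappa_L(\rho)$ with $\kappa_L(\rho)=2\int x^2d\Pi_L^*>0$. The error bound follows from (9), and the power from Proposition 2.

For the count $|\mathcal I|$, repeat the induction on the units with $R_j^2\ge\varepsilon$, weighting each by $1/n=m_j/R_j^2$. Lemma 3 permits these bounded factors. A fraction $\rho+o_{\mathbb P}(1)$ of those units is revealed. Now let $\varepsilon\to0$. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

**A family of feasible flows.** For a continuous $b_t\ge0$, define
$$f_t(x)=\phi_t(x)-\frac12\int_0^t\{\phi_{t-u}(x-b_u)+\phi_{t-u}(x+b_u)\}\,du .$$
It has mass $1-t$ and second moment $t-t^2/2-\int_0^tb_u^2\,du$, and it satisfies $f_{t+h}\le f_t*\phi_h$. Suppose $f_t\ge0$ for all $t\le\rho$. Lemma 4 and (8), with $\eta=\rho/L\to0$, then give
$$\ell(\rho)\le2\int_0^\rho b_u^2\,du.\tag{10}$$

**No loss up to one half.** For $u\le t$ we have $\phi_u\le\sqrt{t/u}\,\phi_t$, so
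$$G_t(x):=\int_0^t\phi_u(x)\,du\le2t\,\phi_t(x).\tag{11}$$
Thus $b\equiv0$ is feasible up to $t=1/2$, and $\ell=0$ on $[0,1/2]$.

**Positive loss beyond one half.** The process $\phi_{\rho-t}(B_t)$ is a nonnegative martingale on $[0,\rho)$. Optional stopping gives
$$\mathbb E\big[(\rho-\zeta)^{-1/2}e^{-B_\zeta^2/(2(\rho-\zeta))};\,\zeta<\rho\big]\le\rho^{-1/2}.$$
For $0<v\le\rho$,
$$\min_x\big\{x^2+2v^{3/2}u^{-1/2}e^{-x^2/(2u)}\big\}=\begin{cases}2u+3u\log(v/u),&u<v,\\2v^{3/2}u^{-1/2},&u\ge v.\end{cases}$$
Put $u=\rho-\zeta$ and integrate over the uniform law of $\zeta$. With $\theta=(2\rho-1)/\sqrt\rho$, this gives
$$\mathbb E[B_\zeta^2;\zeta\le\rho]\ge2v^{3/2}\theta-\tfrac94v^2 .$$
The choice $v=4\theta^2/9\le\rho$ yields $\ell(\rho)\ge8\theta^4/27$.

**Upper bound on $\kappa^*$.** On $[0,1/2]$ we have $\kappa\le3/4$. On $[1/2,1]$,
$$1-\kappa(\rho)\ge F(\rho):=(1-\rho)^2+\tfrac8{27}(4\rho-4+1/\rho)^2 .$$
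Here $F''\ge2$, $F(3/4)=\frac1{16}+\frac8{243}$ and $F'(3/4)=\frac{320}{729}-\frac12$. Hence $F\ge F(3/4)-F'(3/4)^2/4>0.094$.

**Lower bound on $\kappa^*$.** Take $b_t=\gamma(t-1/2)_+$ with $\gamma=5/2$. On $[1/2,0.66]\times\mathbb R$, the function $f$ is continuous and even in $x$, vanishes at infinity, and solves the heat equation off the segments $x=\pm b_t$. It is nonnegative at $t=1/2$. By the maximum principle, it suffices to check that $f_t(b_t)\ge0$.

Write $t=1/2+h$, $b=\gamma h$, $y=\gamma\sqrt h$ and $z=b/\sqrt t$. Then
$$f_t(b)=\phi_t(b)-G_t(b)+G_h(b)-\frac12\int_0^h\{\phi_u(\gamma u)+\phi_u(2b-\gamma u)\}\,du .$$
Differentiation verifies, for $x\ge0$,
$$G_t(x)=2t\phi_t(x)-2x\bar\Phi(x/\sqrt t),$$
$$\gamma\int_0^h\phi_u(x-\gamma u)\,du=\bar\Phi\Big(\frac{x-\gamma h}{\sqrt h}\Big)-e^{2\gamma x}\bar\Phi\Big(\frac{x+\gamma h}{\sqrt h}\Big).$$
Substitution gives $f_t(b)=b\{\Lambda(h)-\Theta(y)/y^2\}$, where
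$$\Lambda(h)=2\bar\Phi(z)-0.8\,\phi(z)/\sqrt t,$$
$$\Theta(y)=\tfrac12\{1-\bar\Phi(y)-e^{4y^2}\bar\Phi(3y)\}-2y\phi(y)+2y^2\bar\Phi(y).$$

We have $\Theta(0)=0$ and $\Theta'(y)=4y\chi(y)$, where $\chi(y)=\bar\Phi(y)-e^{4y^2}\bar\Phi(3y)$ vanishes at $0$ and at infinity. At a positive maximum of $\chi$, the equation $\chi'=0$ gives $\chi(y)=\bar\Phi(y)-\phi(y)/(4y)$. The right side is largest at $y=3^{-1/2}$, where it equals $0.1356\ldots$. Hence $\Theta(y)\le0.272\,y^2$.

Since $dz/dh\ge1.25\,t^{-3/2}$,
$$\Lambda'(h)=\phi(z)\{0.4\,t^{-3/2}-t^{-1}\,dz/dh\}<0 .$$
Therefore $\Lambda(h)\ge\Lambda(0.16)=0.2744\ldots>0.272$ for $h\le0.16$, and the flow is feasible. By (4) and (10),
$$\kappa(0.66)\ge1-0.34^2-\tfrac23(2.5)^2(0.16)^3>0.867 .\qquad∎$$

**Proof of Corollary 1.** Since $\|M\|_{\rm op}\to0$, we have $\|A_{EE'}\|_F^2=m(E)m(E')+o(1)$ uniformly over sets $E,E'$. By Proposition 2(b) and Theorem 1, the optimal efficiency is $\kappa(\rho)+(1-\rho)^2=1-\ell(\rho)$.

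For a blind rule, (7) applied to $x^2$ with $\sigma=0$ gives $\mathcal E\to2\rho(1-\rho)$. Its efficiency is therefore $1-\rho^2$. ∎

### A.6 Proof of Proposition 3

Take $\eta=\rho/L$ and use the notation of A.4.

**Part (a).** Put $c=2(1-2\rho)\phi(1)$ and $\varepsilon=3\eta/c$. By enlarging $C_\rho$, we may assume $\varepsilon\le1$. Let $F(t)=\mathbb P(|B_t|\le\varepsilon)$, which is decreasing in $t$.

Fix $l\ge1$. By (7), the mass of all units with $|s_j(\sigma_l)|\le\varepsilon$ is $F(t_l)+o_{\mathbb P}(1)$. The batch chosen at $\sigma_r$, $r<l$, contributes at most $\eta F(t_l-t_r)+o_{\mathbb P}(1)$ to it. By (11), these contributions sum to at most $2t_lF(t_l)+o_{\mathbb P}(1)$. The hidden units with $|s_j|\le\varepsilon$ therefore have mass at least
$$(1-2\rho)F(1)-o_{\mathbb P}(1)\ge3\eta-o_{\mathbb P}(1).$$

Units with $R_j^2>3/\eta$ have mass at most $\eta+o_{\mathbb P}(1)$, because $n^{-1}\sum_jR_j^4\to3$. Each round removes mass $\eta+o(1)$. So, with probability tending to one, every revealed unit has $R_j^2s_j^2\le3\varepsilon^2/\eta=27\eta/c^2$ when selected.

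All removals together thus subtract at most $27\eta/c^2$ from $\sum_{j\in\mathcal J}m_js_j^2$. By (7) applied to $x^2$, round $l$ adds $\eta(1-t_l)+o_{\mathbb P}(1)$. Hence
$$\mathcal E\ge2\rho-\rho^2-\rho\eta-54\eta/c^2-o_{\mathbb P}(1).$$

**Part (b).** For $w_j=R_j$,
$$w^\top a/\|w\|_2=\sqrt{2/m(\mathcal J)}\,\sum_{j\in\mathcal J}m_js_j .$$
The mass revealed between $N$ and $\sigma_L$ vanishes, so (6) shows that the last sum is $\int x\,d\hat\Pi_L+o_{\mathbb P}(1)$.

Repeat A.4 with the tails $\Pi[x,\infty)$, $x\in\mathbb R$, and with cuts that keep the rightmost mass. Convolution preserves this order too. For measures of equal mass with fourth moments at most $H$, (8) is replaced by
$$\int x\,d\Pi-\int x\,d\Pi'\le2\int_0^\infty\min(\varepsilon,Hx^{-4})\,dx=O(H^{1/4}\varepsilon^{3/4}).$$
The same inductions show that $\sup_\zeta\mathbb E[B_\rho;\zeta>\rho]$ bounds the limiting sum for every rule, and that sorting by $s_j$ approaches it. Proposition 2(a) finishes the proof. ∎

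### A.7 Proof of Theorem 3

**Blind rules.** Given $\mathcal F_0$, the variable $\mathcal E=2\|A_{\mathcal J\mathcal I}D_{\mathcal I}\|_2^2$ has mean $2\|A_{\mathcal J\mathcal I}\|_F^2$ and variance at most $8\operatorname{tr}A^4\to0$.

By the Schur product theorem, $(g_{ij}^2)$ is positive semidefinite. Evaluating it at the vector equal to $m_i$ on $\mathcal I$ and $-m_i$ on $\mathcal J$ gives
$$4\|A_{\mathcal J\mathcal I}\|_F^2\le\|A\|_F^2+\sum_im_i^2g_{ii}^2=1+o_{\mathbb P}(1).$$
For a split by independent fair coins, $\|A_{\mathcal J\mathcal I}\|_F^2$ has mean $\|A\|_F^2/4$. Its variance is at most $\sum_jp_j^2\to0$ by the Efron–Stein inequality, where $p_j=\sum_iA_{ij}^2=m_j\omega_j$.

**The two-round rule.** Put $t=2/5$ and $r=3/5$, and discard units with $p_j=0$, which play no role. Let $E$ be the set hidden after the first round. Put $b_j=\sum_{i\notin E}A_{ij}D_i$ and $y_j=b_j/\sqrt{p_j}$. Unit $j\in E$ stays hidden with probability $\xi_j=\min\{1,(1+y_j^2/r)/2\}$.

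Condition on the first round and on $\mathcal J$. Since $\operatorname{tr}A^4\to0$ and $\|b\|_2=O_{\mathbb P}(1)$, a variance bound over the second-round signs gives
$$\mathcal E/2=\|b_{\mathcal J}\|_2^2+\|A_{\mathcal J,E\setminus\mathcal J}\|_F^2+o_{\mathbb P}(1).$$
Changing the second-round coin of unit $j$ changes the main terms by at most $b_j^2+p_j$, and $\mathbb E\sum_j(b_j^2+p_j)^2=O(\sum_jp_j^2)\to0$. By the Efron–Stein inequality,
$$\mathcal E/2=\sum_{j\in E}p_j\xi_jy_j^2+\sum_{i,j\in E}A_{ij}^2\,\xi_j(1-\xi_i)+o_{\mathbb P}(1).$$

The first-round coins satisfy
$$\mathbb E\sum_j\Big|\sum_{i\in E}A_{ij}^2-rp_j\Big|\le\Big(n\sum_{i,j}A_{ij}^4\Big)^{1/2}\to0 .\tag{12}$$
Using (12) and $\xi_i\xi_j\le(\xi_i^2+\xi_j^2)/2$, we obtain
$$\mathcal E/2\ge\sum_{j\in E}p_j\{\xi_jy_j^2+r\xi_j(1-\xi_j)\}-o_{\mathbb P}(1)=\sum_{j\in E}p_j\Big\{y_j^2+\frac{(r-y_j^2)_+^2}{4r}\Big\}-o_{\mathbb P}(1).$$

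By (12), Lemma 3 applies to the first round with $c_j=\sqrt{p_j}$ and $h=t$. Truncation is justified by $\mathbb Ey_j^4\le3$, and $\sum_{j\in E}p_j\to r$. For standard normal $G$, it follows that
$$\mathcal E\ge2rt+\tfrac12\mathbb E(r-tG^2)_+^2-o_{\mathbb P}(1)=0.48+0.08\,\mathbb E(\tfrac32-G^2)_+^2-o_{\mathbb P}(1).$$
With $x=\sqrt{3/2}$, the last expectation is $\frac94\{2\Phi(x)-1\}-3x\phi(x)=1.061\ldots>1$. ∎

### A.8 Proof of Theorem 4

Here we do not condition on $(X,Y)$. Put $c_i=\sqrt{d/n}\,R_i$. In stratum $x$, let $W_x$ be the sum of $c_iD_i$ over revealed units and $\bar W_x$ the sum over all units. Let $r_x$ be the sum of $c_j^2$ over hidden units. Hidden units have score $W_x$, so $\mathcal E=(2/d)\sum_xr_xW_x^2$.

Given $X$, the $\bar W_x$ are independent $\mathcal N(0,dn_x/n)$, where $n_x$ is the stratum size. Hence $d^{-1}\sum_x\bar W_x^4\to3$ in $L^1$, and so does its conditional expectation given $\mathcal F$. Since the hidden signs are uniform,
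$$\mathbb E[\bar W_x^4\mid\mathcal F]=W_x^4+6W_x^2r_x+3r_x^2-2\sum_{j\in\mathcal J:X_j=x}c_j^4 .$$
The last sum has mean at most $3d/n\to0$. Completing the square gives
$$(3+\sqrt3)\,\mathcal E=3-\frac1d\sum_x(W_x^2-\sqrt3\,r_x)^2+o_{\mathbb P}(1),$$
which proves the upper bound.

Under the stated rule, $W_x^2-\sqrt3r_x$ stops when it first becomes nonnegative. Its final value is at most its last increment, which is $O\big((\sum c_i^2)^{1/2}\max|c_i|\big)$, with the sum and maximum taken over the stratum. By the Cauchy–Schwarz inequality, its mean square is $O(\sqrt{d/n})\to0$. ∎

### A.9 Proofs for Example 1 and the remarks

**Example 1.** Let $\gamma_n=\operatorname{tr}\Sigma^4/(\operatorname{tr}\Sigma^2)^2$ and $c_{ij}=X_i^\top\Sigma X_j/\operatorname{tr}\Sigma^2$. Gaussian moment formulas give
$$\mathbb Ec_{11}=1,\qquad\operatorname{Var}c_{11}=2\gamma_n,\qquad\mathbb Ec_{13}^2=\gamma_n,\qquad\mathbb Ec_{13}^4\le9\gamma_n^2 .$$
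They also give $\mathbb Eg_{12}^8=O(1)$ and $\mathbb Eg_{11}^2=2+(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$.

The first term of $\mathcal H(h)$ is the mean square of $\mathbb E[h_{12}h_{23}\mid X_1,X_3]$. This conditional expectation equals $c_{13}$ for $h=g$, and $(c_{11}-1)(c_{33}-1)+2c_{13}^2$ for $h=g^2-1$. Both tend to zero in $L^2$.

**Remark 1.** Use hats for quantities computed with $\hat\mu$. With probability tending to one, $|\hat R_i|\le|R_i|+1$ for all $i$. The norms bounded in Lemma 1 are monotone in the $|u_i|$, so its proof with $u_i=|R_i|+1$ gives the vanishing bounds for $\hat A$ and $\hat M$.

Uniform consistency also gives $\|\hat A-A\|_F\to0$ and $\sum_i|\hat m_i-m_i|\to0$. Thus A.3 and A.4 apply to the hatted quantities. The martingale isometry gives $\mathbb E[\|\hat a-a\|_2^2\mid X,Y]\le2\|\hat A-A\|_F^2$, so Proposition 2(a) with $w=\hat a$ yields the same power.

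**Remark 2.** Here $\beta/(2\nu)\sim\mathcal N(0,vI_d)$ with $v=\sqrt2\lambda/(n\sqrt d)$. Let $\beta'$ be the radial projection of $\beta$ onto the sphere. The mean Kullback–Leibler divergence between the data laws at $\beta$ and $\beta'$ is
$$\tfrac12nv\,\mathbb E(\chi_d-\sqrt d)^2=O(d^{-1/2}).$$
The Gaussian prior may therefore be replaced by the uniform prior on the sphere. Minimum power is at most average power. Algorithm 1 is rotation invariant, so its power is constant on the sphere. ∎
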